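\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\krank}{kruskal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Safe Squeezing Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares problems penalized by the $\ell_\infty$-norm typically have solutions with many entries of maximal magnitude. A theorem of Elvira and Herzet locates such entries, together with their signs, from the solution of a dual problem. It is the basis of the acceleration method known as safe squeezing. We give a short proof of this theorem that invokes no result of convex analysis. Moving a minimizer in two explicit directions produces one chain of inequalities, which identifies both the dual solution and the saturated entries. The argument treats all the squeezed problems at once and does not require the minimizer to be unique.
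\end{abstract}

\begin{IEEEkeywords}
antisparse coding, safe squeezing, safe screening, $\ell_\infty$-norm.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{onsmooth} penalties impose a structure on the solutions of inverse problems, and a solver can save work if part of this structure is certified early. For the Lasso, this is the purpose of ``safe screening'', which detects zeros of the solution from approximate knowledge of a dual vector~\cite{ghaoui,fercoq}.

This paper concerns the ``antisparse'' problem
\begin{equation}\label{eq:primal}
\min_{\bx\in\R^n}\ P(\bx)\triangleq\tfrac12\|\by-\bA\bx\|_2^2+\lambda\|\bx\|_\infty,
\end{equation}
with data $\by\in\R^m$ and $\bA\in\R^{m\times n}$. Problems of this kind arise in nearest neighbor search and in peak power reduction~\cite{fuchs,jegou,studer}. The structure to be certified is now the set of ``saturated'' entries, whose magnitude equals $\|\bx\|_\infty$. Elvira and Herzet~\cite{EH} showed how to detect such entries and merge them into one variable, a procedure they named ``safe squeezing''. Their main result, \cite[Theorem~1]{EH}, says that every column of $\bA$ which is not orthogonal to the dual solution carries a saturated entry. They prove it through Lagrangian duality and the Karush-Kuhn-Tucker (KKT) conditions of a constrained reformulation of~\eqref{eq:primal}.

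Several earlier and later works are closely related. The subdifferential optimality conditions of~\eqref{eq:primal}, which link saturation to the residual, underlie the algorithm of Fuchs~\cite{fuchs}, see \cite[Sec.~2.1]{jegou}. They are an instance of the alignment principle studied in~\cite{fan}. Tibshirani and Taylor \cite[Lemma~3]{TT} showed without duality that the Lasso residual is a projection of $\by$, and Schneider and Tardivel~\cite{ST} extended this fact to all norms. Studer \textit{et al.} \cite[Lemma~2]{studer} bounded the number of saturated entries for a constrained form of~\eqref{eq:primal}. The general screening frameworks of~\cite{ndiaye,tran26} rely on separable or group-separable penalties and do not cover squeezing.

Our contribution is a proof of the full statement of \cite[Theorem~1]{EH} that uses only the triangle inequality, the expansion of a square, and the fact that $m$ independent vectors span $\R^m$. The theorem is due to Elvira and Herzet, and we claim only the simplification of its proof.

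Section~\ref{sec:notations} fixes the notation and Section~\ref{sec:main} states the theorem and its consequences. Section~\ref{sec:comparison} compares our argument with the existing ones, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:main}.

\section{Notations}\label{sec:notations}

We keep the conventions of~\cite{EH}. The $i$th entry of $\bx$ is $\bx(i)$ and the $i$th column of $\bA$ is $\ba_i$. For $\cI\subseteq\{1,\dots,n\}$, we write $\bar{\cI}$ for its complement, and $\bx_\cI$, $\bA_\cI$ for the entries and columns it indexes. The function $\sign$ acts entrywise, with $\sign(0)=0$. The Kruskal rank $\krank(\bA)$ is the largest $k\le n$ such that any $k$ columns of $\bA$ are linearly independent. The closed Euclidean ball of center $\bc$ and radius $r$ is $\mathcal{B}(\bc,r)$.

\section{Detecting saturation}\label{sec:main}

\subsection{Working hypotheses}

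Our only standing assumption is $\lambda>0$. Problem~\eqref{eq:primal} then has a minimizer, since $P$ is continuous and $P(\bx)\ge\lambda\|\bx\|_\infty$. To count saturated entries, we also need $\by\ne\mathbf{0}$.

In~\cite{EH}, it is assumed that $0<\lambda<\|\bA\T\by\|_1$ and that the minimizer is unique. These hypotheses imply ours.

\subsection{Saturated entries and the squeezed dual problem}

Let
\begin{equation*}
\cI^\star_\pm\triangleq\{i:\ \bx(i)=\pm\|\bx\|_\infty\text{ for every minimizer $\bx$ of \eqref{eq:primal}}\}.
\end{equation*}
The entries already known to be saturated are described by disjoint\footnote{Disjointness is automatic under the hypotheses of~\cite{EH}. Indeed, $\cI^\star_+$ and $\cI^\star_-$ can meet only if $\mathbf{0}$ is a minimizer, and the first inequality in~\eqref{eq:two} then gives $\|\bA\T\by\|_1\le\lambda$.} sets $\cI_+\subseteq\cI^\star_+$ and $\cI_-\subseteq\cI^\star_-$, possibly empty. We put $\cI=\cI_+\cup\cI_-$ and
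\begin{equation*}
\bs\triangleq\sum_{i\in\cI_+}\ba_i-\sum_{i\in\cI_-}\ba_i .
\end{equation*}
The dual problem considered in~\cite{EH} is
\begin{equation}\label{eq:dual}
\max_{\bu\in\cU_\cI}\ D(\bu)\triangleq\tfrac12\|\by\|_2^2-\tfrac12\|\by-\bu\|_2^2,
\end{equation}
where\footnote{The statement in the preprint of~\cite{EH} has $\bA_\cI$ in place of $\bA_{\bar{\cI}}$. This is a misprint: the proof and the dual scaling formula given there both use $\bA_{\bar{\cI}}$. Read literally, the statement fails when $\bA$ is the $2\times2$ identity, $\by=(3,1)\T$, $\lambda=1$ and $\cI=\emptyset$. It would give $\bu^\star=\by$, although the second entry of the minimizer $(2,1)\T$ is not saturated.}
\begin{equation}\label{eq:U}
\cU_\cI\triangleq\{\bu\in\R^m:\ \|\bA_{\bar{\cI}}\T\bu\|_1+\bs\T\bu\le\lambda\}.
\end{equation}
For our purposes, \eqref{eq:dual} simply asks for the point of $\cU_\cI$ nearest to $\by$. No relation between~\eqref{eq:primal} and~\eqref{eq:dual} is taken for granted.

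\subsection{Safe squeezing theorem}

The following statement contains \cite[Theorem~1]{EH}.

\begin{theorem}\label{th:main}
For any $\cI_+$ and $\cI_-$ as above, problem~\eqref{eq:dual} has a unique maximizer $\bu^\star$. It equals $\by-\bA\bx$ for every minimizer $\bx$ of~\eqref{eq:primal}, and so does not depend on $\cI$. For all $i\in\{1,\dots,n\}$,
\begin{equation}\label{eq:main}
\ba_i\T\bu^\star\ne0\ \Rightarrow\ i\in\cI^\star_{\sign(\ba_i\T\bu^\star)}.
\end{equation}
If in addition $\by\ne\mathbf{0}$ and $\krank(\bA)=m$, then $\ba_i\T\bu^\star\ne0$ for at least $n-m+1$ indices $i$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The idea is that a minimizer $\bx$, with residual $\bz$, gains nothing by moving along $\sign(\bA\T\bz)$ or by shrinking toward the origin. The first fact places $\bz$ in $\cU_\emptyset$. The second then makes $\bz$ the point nearest to $\by$ in the largest of the sets
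\begin{equation}\label{eq:sandwich}
\cU_\emptyset\subseteq\cU_\cI\subseteq\{\bu:\ \bu\T\bA\bx\le\lambda\|\bx\|_\infty\},
\end{equation}
and hence in all three. The two facts are compatible only if H\"older's inequality between $\bx$ and $\bA\T\bz$ is tight, which is~\eqref{eq:main}.

Under the hypotheses of its last part, Theorem~\ref{th:main} gives $\card(\cI^\star_+\cup\cI^\star_-)\ge n-m+1$. This is \cite[Lemma~1]{EH}.

\subsection{Safe spheres}

In practice, \eqref{eq:main} is applied through a ball known to contain $\bu^\star$. The first part of the next statement is \cite[Theorem~2]{EH}. The second is the GAP sphere of Fercoq \textit{et al.}~\cite{fercoq}, which was transposed to squeezing in~\cite{EH}.

\begin{theorem}[Sphere test and GAP sphere]\label{th:sphere}
If $\bu^\star\in\mathcal{B}(\bc,r)$ and $|\ba_i\T\bc|>r\|\ba_i\|_2$, then $i\in\cI^\star_{\sign(\ba_i\T\bc)}$. Moreover, for all $\bx'\in\R^n$ and $\bu\in\cU_\cI$,
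\begin{equation}\label{eq:gap}
\|\bu-\bu^\star\|_2^2\le2\big(P(\bx')-D(\bu)\big).
\end{equation}
\end{theorem}

Appendix~\ref{app:sphere} derives both parts from the proof of Theorem~\ref{th:main}. Duality theory is therefore not needed to justify the practical test either.

\section{Comparison with existing arguments}\label{sec:comparison}

\subsection{The Lagrangian proof}

The proof in \cite[Appendices~A and~B]{EH} is the only published proof of the full theorem that we know. It first shows that the minimizer is nonzero, using Fermat's rule and Danskin's theorem. It then introduces a constrained problem with three families of multipliers, invokes strong duality and the KKT conditions, and eliminates two of the families by a case analysis. Three further arguments show that $\bu^\star$ is unique, independent of $\cI$, and nonzero.

Our proof has no auxiliary problem, no multiplier and no case analysis. The existence of $\bu^\star$, its uniqueness and its independence of $\cI$ all come from the single inequality~\eqref{eq:nearest}.

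\subsection{The subdifferential route}

For $\cI=\emptyset$, a shorter argument than that of~\cite{EH} can be assembled from the literature. Fermat's rule, the sum rule and the formula for $\partial\|\cdot\|_\infty$ give~\eqref{eq:main} with the residual in place of $\bu^\star$ \cite[Eqs.~(4)--(6)]{jegou}. The variational characterization of projections then identifies the residual with $\bu^\star$, as in \cite[Lemma~3]{TT}, see also~\cite{ST}. These projection results concern norms. As stated, they do not cover $\cI\ne\emptyset$, where $\cU_\cI$ is in general not even symmetric.

Our proof is closest to this route, and its nearest-point step follows the idea of Tibshirani and Taylor. It is simpler in three respects.
\begin{enumerate}
\item The subdifferential is neither computed nor used. Of all the first-order conditions, we need only the two scalar inequalities~\eqref{eq:two}, and these take one line each.
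\item Saturation and projection are obtained from the same chain~\eqref{eq:chain}. The inequality gives the projection, and its equality case gives the saturation.
\item The case $\cI\ne\emptyset$ needs no optimality condition for a reduced problem, because of the inclusions~\eqref{eq:sandwich}.
\end{enumerate}

The individual devices are classical. Testing optimality along a direction and along the ray through the minimizer is the textbook way of describing the subgradients of a norm. Half-spaces like the one in~\eqref{eq:sandwich} have been used to build safe regions in~\cite{yamada,tran22}.

\section{Conclusions}\label{sec:conclusion}

The theorem behind safe squeezing follows from comparing a minimizer with two of its perturbations. The resulting proof is self-contained, covers every squeezed problem, and allows several minimizers. It also yields the sphere test and the GAP sphere used in dynamic squeezing.

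\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $\bx$ be any minimizer of~\eqref{eq:primal}, and put $w=\|\bx\|_\infty$ and $\bz=\by-\bA\bx$.

\subsection{Two perturbations}

For $\bd\in\R^n$ and $0<t<1$, expanding $P(\bx)\le P(\bx+t\bd)$ and dividing by $t$ gives
\begin{equation*}
\bz\T\bA\bd\le\lambda\,\frac{\|\bx+t\bd\|_\infty-w}{t}+\frac t2\|\bA\bd\|_2^2 .
\end{equation*}
The factor multiplying $\lambda$ is at most $1$ for $\bd=\sign(\bA\T\bz)$, and equals $-w$ for $\bd=-\bx$. Letting $t\to0$, we obtain
\begin{equation}\label{eq:two}
\|\bA\T\bz\|_1\le\lambda
\qquad\text{and}\qquad
\lambda w\le\bz\T\bA\bx .
\end{equation}

\subsection{Identification of $\bu^\star$}

Since $\bs\T\bz\le\|\bA_\cI\T\bz\|_1$, the first inequality in~\eqref{eq:two} shows that $\bz\in\cU_\cI$. Since $\bA\bx=\bA_{\bar{\cI}}\bx_{\bar{\cI}}+w\bs$, the second shows that every $\bu\in\cU_\cI$ satisfies
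\begin{equation}\label{eq:chain}
\bu\T\bA\bx\le w\big(\|\bA_{\bar{\cI}}\T\bu\|_1+\bs\T\bu\big)\le\lambda w\le\bz\T\bA\bx .
\end{equation}
The cross term in the square of $\by-\bu=\bA\bx+(\bz-\bu)$ is thus nonnegative, and
\begin{equation}\label{eq:nearest}
\|\by-\bu\|_2^2\ge\|\by-\bz\|_2^2+\|\bz-\bu\|_2^2 .
\end{equation}
Hence $\bz$ is the unique maximizer $\bu^\star$ of~\eqref{eq:dual}.

\subsection{Saturated entries and their number}

For $\cI=\emptyset$ and $\bu=\bz$, the two ends of~\eqref{eq:chain} coincide. Its first inequality is then an equality:
\begin{equation*}
\sum_{i=1}^n\bx(i)\,\ba_i\T\bz=\sum_{i=1}^n w\,|\ba_i\T\bz| .
\end{equation*}
Because $|\bx(i)|\le w$, equality holds term by term. Thus $\bx(i)=w\sign(\ba_i\T\bz)$ whenever $\ba_i\T\bz\ne0$. As $\bz=\bu^\star$ and the minimizer $\bx$ was arbitrary, this proves~\eqref{eq:main}.

Finally, $\bz=\mathbf{0}$ forces $w=0$ by~\eqref{eq:two}, and so $\by=\mathbf{0}$. If $\by\ne\mathbf{0}$ and $\krank(\bA)=m$, then $\bz\ne\mathbf{0}$ and any $m$ columns of $\bA$ span $\R^m$. At most $m-1$ columns can therefore be orthogonal to $\bz$. \hfill$\square$

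\section{Proof of Theorem~\ref{th:sphere}}\label{app:sphere}

By the Cauchy-Schwarz inequality,
\begin{equation*}
|\ba_i\T\bu^\star-\ba_i\T\bc|\le r\|\ba_i\|_2<|\ba_i\T\bc| .
\end{equation*}
So $\ba_i\T\bu^\star$ is nonzero and has the sign of $\ba_i\T\bc$, and~\eqref{eq:main} gives the first claim.

For the second, keep the notation of Appendix~\ref{app:main}. Taking $\bu=\bz$ in~\eqref{eq:chain} gives $\bz\T\bA\bx=\lambda w$, whence
\begin{equation*}
D(\bz)=\tfrac12\|\bz\|_2^2+\bz\T\bA\bx=P(\bx)\le P(\bx').
\end{equation*}
Inequality~\eqref{eq:nearest} reads $\|\bu-\bz\|_2^2\le2(D(\bz)-D(\bu))$, and~\eqref{eq:gap} follows. \hfill$\square$

\end{document}
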